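# Dirichlet-Neumann Averaging: A Short Proof by Counting Lattice Points

Claude

*Autonomous unpublished manuscript*

**MSC Codes:** 60G15, 60G60, 60G10, 65C20

**Abstract.** Dirichlet-Neumann averaging (DNA), introduced by Kutri and Scheichl, samples Gaussian random fields on a cube by combining sine and cosine expansions. Its analysis consists of a formula for the resulting covariance, an error estimate in the Matérn case, and a correspondence with stochastic partial differential equations (SPDEs). We give short proofs of all three. The covariance formula is a product of one-dimensional cosine subtraction formulae. Both terms of the error estimate follow from a single count of the lattice points in a cube. This argument needs no inequalities for Bessel or incomplete Gamma functions. It applies to every admissible domain size and truncation level, has explicit constants, and gives the exact order of each term.

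---

Fast methods for sampling a stationary Gaussian random field (GRF) on $D=(0,1)^d$ usually replace it by a field on a larger cube. Circulant embedding [5] extends the covariance periodically, while the SPDE approach [8] imposes artificial boundary conditions. In both cases the enlargement can be expensive. Kutri and Scheichl [7] instead average $2^d$ independent fields on $(0,\alpha)^d$, $\alpha\ge1$, one for each assignment of Dirichlet or Neumann conditions to the pairs of opposite faces.

Their first main result has two parts. With $n$ frequencies per direction, the averaged field has as its covariance a truncated periodisation $\varphi^{(\pi)}_{2\alpha,n}$ of the target covariance $\varphi$ [7, Proposition 2.2]. If $\varphi$ is a Matérn covariance with smoothness $\nu\ge1/2$ and decay rate $\kappa$, then for sufficiently large $\alpha$ and $n$,

$$
\|\varphi^{(\pi)}_{2\alpha,n}-\varphi\|_\infty\le C\big(\alpha^{2\nu+d}n^{-2\nu}+\alpha^{\nu-1/2}e^{-2\vartheta\kappa\alpha}\big), \tag{0.1}
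$$

where $\vartheta:=\Gamma(d+\nu+\frac12)^{-1/(d+\nu-1/2)}$ and $C$ is independent of $\alpha$ and $n$ [7, Proposition 2.5]. Their second main result identifies the untruncated fields as solutions of SPDEs [7, Proposition 2.7].

Most of the work lies in (0.1), which requires bounds on two lattice sums: a periodisation error and a truncation error. The authors in [7] divide both sums into shells and apply integral tests. For the periodisation error they also use a Bessel function estimate from [2] and Alzer's inequality for the incomplete Gamma function [1].

The same sums appear in two earlier papers. Khristenko et al. [6, Theorem 3.2] bound the periodisation error by a multiple of the Matérn function itself, which amounts to $\vartheta=1$. They re-index the lattice, sum over shells, apply a submultiplicativity lemma for the Matérn function, and estimate a polylogarithm through Eulerian numbers. Barnett, Greengard and Rachh [3, Lemma 4 and Theorem 5] obtain the order $(\alpha/n)^{2\nu}$ for the truncation error by covering the lattice with half-spaces and using induction on the dimension. They treat the periodisation error separately, through a differential inequality for Bessel functions.

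Our main contribution is to replace these arguments by one observation. A Matérn covariance and a negative power of the radius are both mixtures of functions supported in balls. For a function supported in a ball, a lattice sum is bounded by counting its non-zero terms. This gives (0.1) in Proposition 2.4, with $\vartheta$ improved to $1$ and $\alpha^{2\nu+d}$ to $\alpha^{2\nu}$. The improved rates are those of [6] and [3]; what we add is their common short proof. We also shorten the proof of the covariance formula. Summing over the boundary conditions first removes the reflected terms, the inductive cancellation identity and the decomposition into hyperoctants used in [7].

Section 1 fixes notation and states the classical facts we need. Section 2 contains the proofs, first for the covariance and its error and then for the SPDE correspondence. Section 3, which these proofs do not use, shows that the rates are exact. Statement numbers and comments on [7] refer to its arXiv version of December 2024, which we have not compared with the journal text.

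## 1. Preliminaries

We write $\widehat f(y):=\int_{\mathbb R^d}f(x)e^{-2\pi i x\cdot y}\,dx$ for the Fourier transform, and $\mathbb N_0:=\mathbb N\cup\{0\}$. For vectors, $\|\cdot\|_2$ and $\|\cdot\|_\infty$ are the Euclidean and maximum norms. For functions, $\|f\|_\infty:=\max_{\delta\in[-1,1]^d}|f(\delta)|$, which covers all differences of points of $D$. Throughout, $d\in\mathbb N$, $\alpha\ge1$ and $D_\alpha:=(0,\alpha)^d$.

### 1.1. Problem Setting

Let $\varphi\in L^1(\mathbb R^d)$ be a continuous, isotropic covariance function. Then $\widehat\varphi$ is radial, and it is non-negative by Bochner's theorem.

The Matérn covariance with smoothness $\nu>0$ and correlation length $\ell>0$ is

$$
\varphi(x)=M(\kappa\|x\|_2),\qquad M(r):=\frac{2^{1-\nu}}{\Gamma(\nu)}\,r^\nu K_\nu(r),\qquad \kappa:=\frac{\sqrt{2\nu}}{\ell},
$$

where $K_\nu$ is the modified Bessel function of the second kind and $M(0)=1$. Its Fourier transform is [10, Equation (4.15)]

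$$
\widehat\varphi(y)=C_\nu\kappa^{2\nu}\big(\kappa^2+4\pi^2\|y\|_2^2\big)^{-\nu-d/2},\qquad C_\nu:=(4\pi)^{d/2}\,\frac{\Gamma(\nu+d/2)}{\Gamma(\nu)}. \tag{1.1}
$$

A change of variables in a classical integral for $K_\nu$, carried out in Appendix A, gives

$$
M(r)=\frac1{\Gamma(2\nu)}\int_r^\infty(s^2-r^2)^{\nu-1/2}e^{-s}\,ds
=\frac{e^{-r}}{\Gamma(2\nu)}\int_0^\infty\big(t(t+2r)\big)^{\nu-1/2}e^{-t}\,dt. \tag{1.2}
$$

The first form is the mixture mentioned in the introduction. The second shows that $\varphi$ decays exponentially.

### 1.2. Periodised Covariances

**Definition 1.1** – *Periodisation* –
Put $\lambda_\mu:=\widehat\varphi(\mu/(2\alpha))$ for $\mu\in\mathbb Z^d$. For $n\in\mathbb N$, define

$$
\varphi^{(\pi)}_{2\alpha,n}(\delta):=(2\alpha)^{-d}\sum_{\mu\in\mathbb Z^d,\ \|\mu\|_\infty\le n}\lambda_\mu\,e^{i\pi\mu\cdot\delta/\alpha}.
$$

If $\sum_\mu\lambda_\mu<\infty$, we also allow $n=\infty$ and then omit the index $n$.

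We use the Poisson summation formula in the following form [12, Chapter VII, Corollary 2.6]. If $\varphi$ is continuous and both $\varphi$ and $\widehat\varphi$ are $O((1+\|\cdot\|_2)^{-d-\varepsilon})$ for some $\varepsilon>0$, then

$$
\varphi^{(\pi)}_{2\alpha}(\delta)=\sum_{\eta\in\mathbb Z^d}\varphi(\delta+2\alpha\eta),\qquad\delta\in\mathbb R^d, \tag{1.3}
$$

with absolute convergence on both sides. By (1.1) and (1.2), this applies to every Matérn covariance.

### 1.3. The SPDE on a Cube

A vector $b\in\{0,1\}^d$ prescribes homogeneous boundary conditions on $D_\alpha$. The two faces $x_j\in\{0,\alpha\}$ carry Neumann conditions if $b_j=0$ and Dirichlet conditions if $b_j=1$. Let $L_b$ be the corresponding self-adjoint realisation of $\kappa^2-\Delta$ in $L^2(D_\alpha)$, with powers defined spectrally.

A *white noise* $\mathcal W$ is a linear isometry from $L^2(D_\alpha)$ into a space of centred, jointly Gaussian random variables. Put $\beta:=\nu/2+d/4$ and $\sigma:=\sqrt{C_\nu}\,\kappa^\nu$. An $L^2(D_\alpha)$-valued random variable $u$ *solves* $L_b^\beta u=\sigma\mathcal W$ if

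$$
\langle u,L_b^\beta v\rangle=\sigma\,\mathcal W(v)\quad\text{a.s., for each }v\in\mathcal D(L_b^\beta). \tag{1.4}
$$

The left-hand side then extends by mean-square continuity to all $v\in L^2(D_\alpha)$. This gives meaning to the pairing $\langle L_b^\beta u,v\rangle$ used in [7].

## 2. Dirichlet-Neumann Averaging

We begin in one dimension. For $m\in\mathbb N_0$, let $c_m$ be the number of integers of modulus $m$, so that $c_0=1$ and $c_m=2$ otherwise. The normalised Neumann and Dirichlet modes on $(0,\alpha)$ are

$$
e^{(0)}_m(x):=\sqrt{c_m/\alpha}\,\cos(\pi mx/\alpha),\qquad e^{(1)}_m(x):=\sqrt{c_m/\alpha}\,\sin(\pi mx/\alpha).
$$

We keep the zero function $e^{(1)}_0$, so that both families have the same index set. The subtraction formula for the cosine gives

$$
\frac12\sum_{r\in\{0,1\}}e^{(r)}_m(x)\,e^{(r)}_m(y)=\frac{c_m}{2\alpha}\cos\frac{\pi m(x-y)}{\alpha}=\frac1{2\alpha}\sum_{k\in\mathbb Z,\ |k|=m}e^{i\pi k(x-y)/\alpha}. \tag{2.1}
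$$

This is the familiar reason why a sine and a cosine with independent, identically distributed centred Gaussian amplitudes add up to a stationary process, as in Rice's representation of noise [11].

### 2.1. Arbitrary Dimension and Error Estimates

**Definition 2.1** – *DNA Field* –
For $b\in\{0,1\}^d$ and $\mu\in\mathbb N_0^d$, put $e^b_\mu(x):=\prod_{j=1}^de^{(b_j)}_{\mu_j}(x_j)$, and let the $\xi^b_\mu$ be independent standard normal random variables. Define

$$
u^b_{\alpha,n}:=\sum_{\mu\in\mathbb N_0^d,\ \|\mu\|_\infty\le n}\xi^b_\mu\sqrt{\lambda_\mu}\;e^b_\mu,\qquad u_{\alpha,n}:=2^{-d/2}\sum_{b\in\{0,1\}^d}u^b_{\alpha,n}.
$$

The field $u_{\alpha,n}$ is the *DNA GRF*. If $\sum_\mu\lambda_\mu<\infty$, we again allow $n=\infty$ and omit the index. Since the modes are uniformly bounded, the series then converge in mean square at every point.

This is [7, Definition 2.1] with one necessary correction. There the constant mode is printed with $c_0=2$, which for $d=1$ would add $\widehat\varphi(0)/(2\alpha)$ to the asserted covariance. The value $c_0=1$ makes the non-zero modes orthonormal, as the proof of [7, Proposition 2.7] assumes.

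**Proposition 2.2**
*The DNA GRF is centred, and $\mathbb E\,u_{\alpha,n}(x)u_{\alpha,n}(y)=\varphi^{(\pi)}_{2\alpha,n}(x-y)$ for all $x,y\in\mathbb R^d$.*

**Proof.** The $\xi^b_\mu$ are centred and orthonormal. Hence the field is centred, with covariance

$$
\sum_{\mu\in\mathbb N_0^d,\ \|\mu\|_\infty\le n}\lambda_\mu\;2^{-d}\sum_{b\in\{0,1\}^d}e^b_\mu(x)\,e^b_\mu(y).
$$

Multiplying (2.1) over the $d$ coordinates gives

$$
2^{-d}\sum_{b\in\{0,1\}^d}e^b_\mu(x)\,e^b_\mu(y)=(2\alpha)^{-d}\sum_{\substack{k\in\mathbb Z^d\\ (|k_1|,\dots,|k_d|)=\mu}}e^{i\pi k\cdot(x-y)/\alpha}.
$$

Each $k\in\mathbb Z^d$ with $\|k\|_\infty\le n$ occurs for exactly one $\mu$, and $\lambda_k=\lambda_\mu$ because $\widehat\varphi$ is radial. The covariance is therefore the sum in Definition 1.1. ∎

Both parts of the error estimate follow from the next lemma. It is a variant of classical partial summation against the lattice-point counting function. Related tail estimates are used for Epstein zeta functions, for example in [4].

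**Lemma 2.3.** Let $h,R>0$, and let $\Lambda$ be a subset of a translate of $h\mathbb Z^d$ with $\|z\|_2\ge R$ for all $z\in\Lambda$. Let $g(r,s)\ge0$ be continuous for $R\le r<s$ and non-increasing in $r$. Then

$$
\sum_{z\in\Lambda}\int_{\|z\|_2}^\infty g(\|z\|_2,s)\,ds\le\int_R^\infty\Big(1+\frac{2s}h\Big)^d g(R,s)\,ds.
$$

**Proof.** Exchange sum and integral by Tonelli's theorem. For fixed $s>R$, only points of $\Lambda\cap[-s,s]^d$ contribute. There are at most $(1+2s/h)^d$ of them, and each contributes at most $g(R,s)$. ∎

**Proposition 2.4**
*Let $\varphi$ be a Matérn covariance with $\nu\ge1/2$ and $\ell>0$. For all $\alpha\ge1$ and $n\in\mathbb N\cup\{\infty\}$,*

$$
\|\varphi^{(\pi)}_{2\alpha,n}-\varphi\|_\infty\le A_1\,\alpha^{\nu-1/2}e^{-2\kappa\alpha}+A_2\,(\alpha/n)^{2\nu}, \tag{2.2}
$$

*where*

$$
A_1:=\frac{e^\kappa}{\Gamma(2\nu)}\int_0^\infty\Big(3+\frac t\kappa\Big)^d\big(t(t+4\kappa)\big)^{\nu-1/2}e^{-t}\,dt,\qquad
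A_2:=C_\nu\Big(\frac3{2\pi}\Big)^d\Big(\frac\kappa\pi\Big)^{2\nu}\Big(1+\frac d{2\nu}\Big).
$$

**Proof.** Fix $\delta\in[-1,1]^d$. As in [3, 7], formula (1.3) splits the error into two sums:

$$
\big|\varphi^{(\pi)}_{2\alpha,n}(\delta)-\varphi(\delta)\big|\le\sum_{\eta\ne0}\varphi(\delta+2\alpha\eta)+(2\alpha)^{-d}\sum_{\|\mu\|_\infty>n}\lambda_\mu.
$$

*Periodisation.* The points $\kappa(\delta+2\alpha\eta)$, $\eta\ne0$, have spacing $h=2\alpha\kappa$, and each has a coordinate of modulus at least $R:=\kappa(2\alpha-1)$. By (1.2), Lemma 2.3 applies with $g(r,s)=(s^2-r^2)^{\nu-1/2}e^{-s}/\Gamma(2\nu)$, which is non-increasing in $r$ since $\nu\ge1/2$. Substituting $s=R+t$ and using $R\le2\alpha\kappa$, we obtain

$$
\sum_{\eta\ne0}\varphi(\delta+2\alpha\eta)\le\frac{e^{-R}}{\Gamma(2\nu)}\int_0^\infty\Big(3+\frac t{\alpha\kappa}\Big)^d\big(t(t+2R)\big)^{\nu-1/2}e^{-t}\,dt. \tag{2.3}
$$

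As $\alpha\ge1$, we have $t/(\alpha\kappa)\le t/\kappa$ and $t+2R\le\alpha(t+4\kappa)$. This gives the first term of (2.2).

*Truncation.* For $n=\infty$ the second sum is empty. Otherwise, dropping $\kappa^2$ from the bracket in (1.1) gives

$$
(2\alpha)^{-d}\lambda_\mu\le C_\nu(2\pi)^{-d}(\alpha\kappa/\pi)^{2\nu}\,\|\mu\|_2^{-2\nu-d}.
$$

Apply Lemma 2.3 with spacing $1$, radius $n$ and $g(r,s)=(2\nu+d)s^{-2\nu-d-1}$. Since $1+2s\le3s$ for $s\ge1$,

$$
\sum_{\|\mu\|_\infty>n}\|\mu\|_2^{-2\nu-d}\le3^d(2\nu+d)\int_n^\infty s^{-2\nu-1}\,ds=3^d\Big(1+\frac d{2\nu}\Big)n^{-2\nu}.
$$

This gives the second term of (2.2). ∎

Proposition 2.4 contains (0.1). Indeed, $d+\nu+\frac12\ge2$ and $\Gamma\ge1$ on $[2,\infty)$, so $\vartheta\le1$. Also $\alpha^{2\nu}\le\alpha^{2\nu+d}$. Thus (0.1) holds with $C=\max\{A_1,A_2\}$ for every $\alpha\ge1$ and every $n\in\mathbb N$.

**Remark 2.5.** With a different $A_1$, the bound (2.2) also holds for $0<\nu<1/2$. In this range, replacing $t+2r$ by $2r$ in (1.2) gives $M(r)\le c\,r^{\nu-1/2}e^{-r}$, where $c$ depends only on $\nu$. Lemma 2.3 with $g(r,s)=c\,r^{\nu-1/2}e^{-s}$ bounds the periodisation error by $c\,R^{\nu-1/2}e^{-R}\int_0^\infty(3+t/\kappa)^de^{-t}\,dt$, where $R=\kappa(2\alpha-1)\ge\alpha\kappa$. The truncation step is unchanged.

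### 2.2. Connection to the SPDE Approach

The correspondence with (1.4) is a comparison of eigenvalues. The idea here is that of [7], and we include the argument to complete the analysis.

**Proposition 2.6**
*Let $\varphi$ be a Matérn covariance with $\nu,\ell>0$, and let $b\in\{0,1\}^d$. Then $\mathcal W^b(v):=\sum_\mu\xi^b_\mu\langle v,e^b_\mu\rangle$ is a white noise, and $u^b_\alpha$ is the almost surely unique solution of $L_b^\beta u=\sigma\mathcal W^b$. Every white noise on $D_\alpha$ has this form.*

**Proof.** Discard the indices with $e^b_\mu=0$. The remaining $e^b_\mu$ form an orthonormal basis of $L^2(D_\alpha)$, being tensor products of the half-range sine and cosine bases. Hence $\mathcal W^b$ is a white noise, and any given white noise $\mathcal W$ is obtained from $\xi^b_\mu:=\mathcal W(e^b_\mu)$.

The $e^b_\mu$ satisfy the boundary conditions, and $L_be^b_\mu=\gamma_\mu e^b_\mu$ with $\gamma_\mu:=\kappa^2+\pi^2\|\mu\|_2^2/\alpha^2$. Formula (1.1) says that $\gamma_\mu^\beta\sqrt{\lambda_\mu}=\sigma$. Since $\mathbb E\sum_\mu\lambda_\mu(\xi^b_\mu)^2<\infty$, the series for $u^b_\alpha$ converges in $L^2(D_\alpha)$ almost surely. For $v\in\mathcal D(L_b^\beta)$, Parseval's identity gives

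$$
\langle u^b_\alpha,L_b^\beta v\rangle=\sum_\mu\xi^b_\mu\sqrt{\lambda_\mu}\,\gamma_\mu^\beta\,\langle v,e^b_\mu\rangle=\sigma\,\mathcal W^b(v).
$$

Finally, taking $v=e^b_\mu$ in (1.4) determines every coefficient of a solution, which proves uniqueness. ∎

For $\nu\ge1/2$ and $d\le3$, this is [7, Proposition 2.7], up to two misprints in the boundary value problem stated there. The factor $\kappa^{-\nu}$ must read $\kappa^\nu$, by (1.1). Also, $b_j$ and $1-b_j$ must be interchanged in the boundary condition to match the modes.

Taking $n=\infty$ in Propositions 2.2 and 2.4 now gives the following.

**Corollary 2.7.** Let $\nu\ge1/2$. For $b\in\{0,1\}^d$, let $u^b$ solve $L_b^\beta u^b=\sigma\mathcal W^b$, where the white noises $\mathcal W^b$ are independent. Then $2^{-d/2}\sum_bu^b$ is a centred GRF with covariance $\varphi^{(\pi)}_{2\alpha}(x-y)$, and

$$
\|\varphi^{(\pi)}_{2\alpha}-\varphi\|_\infty\le A_1\,\alpha^{\nu-1/2}e^{-2\kappa\alpha}.
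$$

**Remark 2.8.** The averaged field is called isotropic in [7]. What the covariance formula establishes, there and here, is stationarity. For $d\ge2$ a periodised covariance is in general not invariant under rotations; see [6, Remark 2.2].

## 3. Sharpness of the Estimates

We have not rederived the particular constants of the auxiliary Lemmas 2.3 and 2.4 in [7], the first of which is quoted in [7, Corollary 2.8]. Their role as explicit bounds is taken by (2.2). Inequality (2.3) also yields a closed-form estimate of the periodisation error, which is accurate from both sides.

**Lemma 3.1.** Let $\varphi$ be a Matérn covariance with $\nu\ge1/2$, and put $R:=\kappa(2\alpha-1)$. Then

$$
M(R)\le\|\varphi^{(\pi)}_{2\alpha}-\varphi\|_\infty\le\Big(3+\frac{2\nu+d}{\alpha\kappa}\Big)^dM(R).
$$

**Proof.** All terms in (1.3) are positive. For the lower bound, take $\delta=(1,0,\dots,0)$ and retain the term $\eta=-\delta$ of the error.

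For the upper bound, let $G$ have the Gamma density $t^{2\nu-1}e^{-t}/\Gamma(2\nu)$ on $(0,\infty)$, and put

$$
p(t):=\Big(3+\frac t{\alpha\kappa}\Big)^d,\qquad q(t):=e^{-R}\Big(1+\frac{2R}t\Big)^{\nu-1/2}.
$$

The right-hand side of (2.3) equals $\mathbb E\,p(G)q(G)$. Since $p$ is increasing and $q$ is non-increasing, $(p(G)-p(G'))(q(G)-q(G'))\le0$ for an independent copy $G'$ of $G$. Taking expectations gives Chebyshev's inequality $\mathbb E\,p(G)q(G)\le\mathbb E\,p(G)\;\mathbb E\,q(G)$.

By (1.2), $\mathbb E\,q(G)=M(R)$. Moreover, $\mathbb E\,G^j=\prod_{i=0}^{j-1}(2\nu+i)\le(2\nu+d)^j$ for $0\le j\le d$. The binomial theorem therefore bounds $\mathbb E\,p(G)$ by the stated factor. ∎

For $\nu\ge1/2$, replacing $t+2r$ by $2r$ in (1.2) gives

$$
M(R)\ge\frac{\Gamma(\nu+1/2)}{\Gamma(2\nu)}\,(2R)^{\nu-1/2}e^{-R}.
$$

Since $\alpha\kappa\le R\le2\alpha\kappa$, the periodisation error has exact order $\alpha^{\nu-1/2}e^{-2\kappa\alpha}$.

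For the truncation error, let $n\ge\alpha$, take $\delta=0$, and retain the $n^d$ frequencies $\mu\in\{n+1,\dots,2n\}^d$. Each satisfies $\gamma_\mu\le(\kappa^2+4\pi^2d)(n/\alpha)^2$, so (1.1) gives

$$
\|\varphi^{(\pi)}_{2\alpha}-\varphi^{(\pi)}_{2\alpha,n}\|_\infty\ge2^{-d}C_\nu\kappa^{2\nu}(\kappa^2+4\pi^2d)^{-\nu-d/2}\,(\alpha/n)^{2\nu}.
$$

Thus each term in (2.2) matches the error component it bounds, up to a factor depending only on $d$, $\nu$ and $\kappa$.

## A. Auxiliary Result

**Lemma A.1.** Formula (1.2) holds for all $\nu>0$ and $r\ge0$.

**Proof.** For $r=0$, all three expressions equal $1$. For $r>0$, we use the classical integral [9, Equation 10.32.8] and the duplication formula [9, Equation 5.5.5]:

$$
K_\nu(r)=\frac{\sqrt\pi\,(r/2)^\nu}{\Gamma(\nu+\frac12)}\int_1^\infty(w^2-1)^{\nu-1/2}e^{-rw}\,dw,\qquad
\Gamma(\nu)\,\Gamma(\nu+\tfrac12)=2^{1-2\nu}\sqrt\pi\,\Gamma(2\nu).
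$$

Together they give

$$
M(r)=\frac{r^{2\nu}}{\Gamma(2\nu)}\int_1^\infty(w^2-1)^{\nu-1/2}e^{-rw}\,dw.
$$

The substitutions $s=rw$ and $t=s-r$ produce the two forms in (1.2). ∎
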